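\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\Risk{\mathcal{R}}
\def\eps{\varepsilon}
\def\vphi{\varphi}

\title{Coordinatewise multiplicative step size adaptation\\ finds sparse zeros at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the search for the zero $x_*$ of a gradient field $\vphi:\R^n\to\R^n$ by the algorithm $x_{t+1}^i=x_t^i-\gamma_t^iy_{t+1}^i$, where $y_{t+1}$ is a noisy value of $\vphi(x_t)$. The step size $\gamma_t^i$ is multiplied by $u>1$ when two successive measurements of the $i$th coordinate agree in sign, and by $d<1$ when they do not. It is kept between a ceiling and a vanishing floor. For $n=1$ and $ud<1$, this kind of algorithm is known to converge, but only to an approximate zero. We show that in high dimension the same effect is an optimal regularization. Suppose that the problem is well conditioned and that $x_*$ differs from $x_0$ in $s$ unknown coordinates. With suitable constant $u$, $d$ and small initial steps, $O(s\ln n)$ measurements give any fixed precision, whereas every algorithm with a scalar step size needs order $n$ measurements. If the measurements are averaged in growing batches and the parameters follow a fixed schedule, the mean squared error after $N$ measurements is $O(s\ln(nN)/N)$. This is the minimax rate when $s\le n^{0.9}$ and $N$ is at most a power of $n$. The algorithm uses no penalty, thresholding or early stopping, and it knows neither $s$ nor the noise levels. The errors need only three moments, and their coordinates may be dependent and have different scales.
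\end{abstract}

\section{Introduction}

Suppose that a vector field $\vphi=\nabla f:\R^n\to\R^n$ can be observed only with random errors, and that its zero $x_*$ is to be found. The method of Robbins and Monro \cite{RM} computes
\begin{equation}\label{rm}
x_{t+1}=x_t-\gamma_ty_{t+1},\qquad y_{t+1}=\vphi(x_t)+\xi_{t+1},
\end{equation}
with step sizes $\gamma_t$ chosen in advance. Kesten \cite{Ke} proposed to lower the step size only when two successive measurements have opposite signs; see \cite{DeJ,Cr} for multidimensional versions with a common step size for all coordinates.

Several heuristics for training neural networks \cite{SA,To,RB} go further. Each coordinate gets its own step size, which moves geometrically in both directions:
\begin{equation}\label{rule}
x_{t+1}^i=x_t^i-\gamma_t^iy_{t+1}^i,\qquad
\gamma_{t+1}^i=\begin{cases}\min\{u\gamma_t^i,\,g\}&\text{if }y_t^iy_{t+1}^i>0,\\ d\gamma_t^i&\text{otherwise,}\end{cases}
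\end{equation}
where $0<d<1<u$. Plakhov and Cruz \cite{PC} analysed (\ref{rule}) for $n=1$. For atomless errors with zero median they proved that $x_t$ a.s.\ diverges if $ud>1$ and converges if $ud<1$. In the latter case the step sizes are summable, and the limit is only guaranteed to lie in a neighborhood of the set of zeros. This neighborhood shrinks as $ud\to1$, at a cost in speed that was not quantified.

This leaves open what the rule gains in exchange for its imprecision. Sutton \cite{Su} argued, from experiments with a related rule, that individual step sizes learn which coordinates are relevant. We know of no published theorem of this kind for (\ref{rule}).

In this paper we prove one, and the gain comes from the very effect found in \cite{PC}. When $ud<1$, a coordinate that sees only noise is switched off, while a coordinate that sees a signal is switched on in a time logarithmic in its initial step size. Let $f$ be smooth and well conditioned, with arbitrary coupling between the coordinates. Let $x_*-x_0$ be supported on an unknown set of $s$ coordinates, and let the initial step sizes be a negative power of $n$. Then constant $u$ and $d$ reduce the error by any fixed factor in $O(\ln n)$ iterations, each using $O(s)$ measurements. With a fixed schedule of batch sizes and parameters, $N$ measurements give, up to a small remainder,
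\begin{equation}\label{intro}
\E|x_t-x_*|^2\le C\,\frac{\ln(nN)}{N}\Big(\frac1{M^2}\sum_{i:\,x_*^i\ne x_0^i}\sigma_i^2+|x_0-x_*|^2\Big).
\end{equation}
Here $M$ is the Lipschitz constant of $\vphi$ and $\sigma_i$ is the noise level in the $i$th coordinate. The bound remains true at all later times and for the limit. It follows from an oracle inequality that does not assume exact sparsity. We add one safeguard to (\ref{rule}), a floor for the step sizes as in \cite{RB}. Our floor tends to zero geometrically, and we also bound the probability that it is ever reached.

Rates of order $s\ln n/N$ are known for algorithms designed for sparsity. The closest results are those on multistage mirror descent \cite{ANW,JKT,IBJP}. In their basic form these methods take $s$, the noise level and the initial distance as inputs. They measure the noise in the maximum norm, which in \cite{IBJP} is assumed sub-Gaussian. Our algorithm needs none of these three inputs, and (\ref{intro}) charges only for the noise in the relevant coordinates. Under our assumptions the maximum norm of the noise may grow as a power of $n$, a situation usually handled by robust gradient estimators (see, e.g., \cite{ZZZW}). In other respects the results of \cite{JKT,IBJP} are stronger; see Remark 3.

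Logarithmic dependence on $n$ is also familiar from multiplicative updates of the \emph{weights} \cite{KW}, and from gradient descent after a quadratic reparametrization with small initial values \cite{VKR,ZYH,GYWB}. The idea of a small initialization comes from that work. Here the weights are updated additively, and the selection is made by the step sizes alone. The proof uses perturbed Lyapunov functions \cite{KY} and a count of the selected coordinates, in the spirit of the analysis of greedy methods \cite{SSZ}. The main theorem is stated in section 2 and proved in section 3.

\section{Description of the algorithm and the main result}

Upper indices denote coordinates, and $|\cdot|$ is the Euclidean norm. The parameters are integers $k\ge0$, $B\ge1$ and positive numbers $K$, $L$, $\eps_0,\dots,\eps_k$. We write $\eps:=\eps_k$.

Time is divided into stages $j=0,\dots,k$. Stage $j$ begins at the instant $t_j$, where $t_0=0$ and $t_{j+1}=t_j+\lceil KL/\eps_j\rceil$ for $j<k$. Stage $k$ never ends. For $t$ in stage $j$ put
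\[
B_t=4^jB,\quad h_t=\eps_j,\quad u_t=e^{h_t-10h_t^2},\quad d_t=e^{-h_t-10h_t^2},\quad g_t=\frac{h_t}{ML}.
\]
Note that $u_td_t<1$. Let $y_{t+1}$ be the mean of $B_t$ measurements of $\vphi(x_t)$. Put $\theta_{t+1}^i=1$ if $y_{t+1}^i>0$, and $\theta_{t+1}^i=-1$ otherwise. The algorithm starts from a nonrandom point $x_0$, with $\theta_0^i=1$ and $r_0^i=e^{-L}$, and computes
\begin{equation}\label{alg1}
x_{t+1}^i=x_t^i-g_tr_t^i\,y_{t+1}^i,
\end{equation}
\begin{equation}\label{alg2}
r_{t+1}^i=\begin{cases}\min\{u_tr_t^i,\,1\}&\text{if }\theta_t^i=\theta_{t+1}^i,\\ \max\{d_tr_t^i,\,\underline r_{t+1}\}&\text{otherwise,}\end{cases}
\qquad \underline r_t=e^{-2L}\prod_{l<t}u_ld_l.
\end{equation}
For $k=0$ the parameters are constant. Apart from the floor $\underline r_t$ and the convention for zero measurements, this is then the rule (\ref{rule}) with $\gamma_t^i=gr_t^i$.

We make the following assumptions.

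\begin{description}
\item[A1] $\vphi=\nabla f$, and $|\vphi(x)-\vphi(x')|\le M|x-x'|$ for all $x,x'$.

\item[A2] For some $x_*$ and $\kappa\ge1$, $\ \langle\vphi(x),x-x_*\rangle\ge(M/\kappa)|x-x_*|^2$ for all $x$.

\item[A3] Given the past, the errors of the measurements made at a point $x$ are independent and have a law $P_x$ with zero mean. There are $b\ge1$ and $\sigma_1,\dots,\sigma_n>0$ such that for all $x$ and $i$, and $\xi\sim P_x$,
\[
\E|\xi^i|^3\le\sigma_i^3,\qquad v_i(x):=(\Var\,\xi^i)^{1/2}\ge\sigma_i/b.
\]

\item[A4] $|v_i(x)-v_i(x')|\cdot|x-x_*|\le b\,\sigma_i|x-x'|$ for all $x,x'$ and $i$.

\item[A5] $1/2\le\eps_{j+1}/\eps_j\le2$, $\ \sum_j\eps_j\le K^{-2}$, and $4^jB\eps_j^2\ge K$.

\item[A6] $L\ge K^2\,(k+\ln(n/\eps))$.
\end{description}

\begin{remark}
A1 and A2 hold for every smooth strongly convex $f$ with condition number $\kappa$, but convexity is not required. If the law of the error does not depend on $x$, then A4 is trivial, and A3 only bounds the standardized third absolute moment of each coordinate. No symmetry, density or independence between coordinates is assumed.
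\end{remark}

\begin{remark}
In the proof of the theorem, the last condition of A5 serves only for the normal approximation in Lemma 1. For Gaussian errors it can be dropped, so that $B=1$ is allowed.
\end{remark}

Introduce the quantities
\[
\lambda_i=\frac{\sigma_i}{M}\sqrt{\frac{\eps}{4^kB}},\qquad T=t_k+\Big\lceil\frac{L}{K\eps^2}\Big\rceil,
\]
\begin{equation}\label{risk}
\Risk=\sum_i\min\{(x_0^i-x_*^i)^2,\ \lambda_i^2\}+\frac1{n^2}\sum_i\lambda_i^2+\frac{\eps}{4^k}\,|x_0-x_*|^2.
\end{equation}
The first sum has the form of the ideal risk of Donoho and Johnstone \cite{DJ}. It is the error of an oracle that either leaves a coordinate alone or estimates it with precision $\lambda_i$, whichever is better.

To see the role of $\lambda_i$, suppose that during the last stage $x_t$ stays at a point $x$, and let $m$ be the mean of $\theta_t^i$. The mean increment of $\ln r_t^i$ is then $\eps(m^2-10\eps)$. Hence the $i$th step size tends to grow when $|\vphi^i(x)|$ is large compared with $M\lambda_i$, and to decay when it is small. The difficulty is the coupling. Irrelevant coordinates can have large partial derivatives, so they too get switched on, and their motion disturbs other coordinates. The proof shows that up to the time $T$ this cascade costs only a constant factor, and that after $T$ it cannot spoil the precision.

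\vspace{2mm}

\textbf{Theorem} \textit{There exist $K_0$ and $C$, depending only on $\kappa$ and $b$, such that if A1--A6 hold and $K\ge K_0$, then the process (\ref{alg1}), (\ref{alg2}) has the following properties.\\
(a) Almost surely $x_t$ converges to a point $x_\infty$, and $|\vphi^i(x_\infty)|\le7M\lambda_i$ for all $i$.\\
(b) $\E|x_t-x_*|^2\le CK\Risk$ for all $T\le t\le\infty$.\\
(c) The probability that $r_t^i=\underline r_t$ for some $i$ and $t$ is at most $C\Risk/(L^2\min_i\lambda_i^2)$.}

\vspace{2mm}

Outside the event in (c), the trajectory coincides with that of the algorithm without a floor. If all $\sigma_i$ equal $\sigma$ and $x_0-x_*$ has $s$ nonzero coordinates, the bound in (c) is at most $C(s+1+BM^2|x_0-x_*|^2/\sigma^2)/L^2$. It tends to zero as $n\to\infty$ with the quantities in the numerator fixed.

In the corollaries, $K\ge K_0$ is a fixed integer determined by $\kappa$ and $b$, and it is absorbed in $C$. Taking $k=0$ and $L=K^2\ln(n/\eps)$ gives the result for constant parameters.

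\begin{corollary}
Let A1--A4 hold, let $\sigma_i\le\sigma$, and let $x_0-x_*$ have at most $s$ nonzero coordinates, $s\ge1$. Let $\eps\le K^{-2}$ and $B\ge K/\eps^2$. With $u=e^{\eps-10\eps^2}$ and $d=e^{-\eps-10\eps^2}$,
\[
\E|x_t-x_*|^2\le C\eps\Big(|x_0-x_*|^2+\frac{s\sigma^2}{M^2B}\Big)\qquad\text{for all }\ t\ge K\eps^{-2}\ln(n/\eps).
\]
\end{corollary}

Now let a budget of $N$ measurements be given. Put
\begin{equation}\label{sched}
\eps_j=\frac{\max\{2^{-j},\,2^{j-k}\}}{4K^2},\qquad B=16K^5,\qquad L=2K^2\ln(nN),
\end{equation}
and let $k$ be the largest integer with $40K^3BL\,4^k\le N$. If $N\ge C\ln(nN)$, then $k\ge0$. Assumption A5 is immediate, and A6 holds because $k\le\ln N$ and $1/\eps\le N$. The number of measurements used to compute $x_T$ is at most
\[
\sum_{j<k}4^jB\cdot8K^3L\,2^{k-j}+4^kB\cdot32K^3L\le N.
\]
Since $4^{-k}\le C\ln(nN)/N$, we obtain the following statement.

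\begin{corollary}
Let A1--A4 hold and $N\ge C\ln(nN)$. With the parameters (\ref{sched}), the point $x_T$ is computed from at most $N$ measurements, and for $T\le t\le\infty$
\begin{align*}
\E|x_t-x_*|^2\le{}&C\sum_i\min\Big\{(x_0^i-x_*^i)^2,\ \frac{\sigma_i^2\ln(nN)}{M^2N}\Big\}\\
&+C\,\frac{\ln(nN)}{N}\Big(|x_0-x_*|^2+\frac{\sum_i\sigma_i^2}{n^2M^2}\Big).
\end{align*}
The parameters depend only on $n$, $N$, $M$, $\kappa$ and $b$.
\end{corollary}

To compare this with lower bounds, let $x_0=0$ and $\vphi(x)=x-x_*$, with standard Gaussian errors. Then $N$ measurements amount to a sample from the law $\mathcal N(x_*,I)$. For $s\le n^{0.9}$ and $N\ge C\ln n$, the minimax risk over $s$-sparse vectors with $|x_*|^2\le s$ is of order $s\ln n/N$ (see \cite{RWY}; the vectors used in the lower bound have entries of order $\sqrt{\ln n/N}$). So Corollary 2 is optimal up to a constant factor whenever $N$ is at most a fixed power of $n$.

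In the same example with $x_*=(1,0,\dots,0)$, Corollary 1 gives any fixed precision after $O(\ln n)$ measurements. A scalar step size needs exponentially more, however it is adapted, and momentum or averaging does not help. The following statement is a version of the span argument of \cite{KW,WV}.

\begin{proposition}
In this example, let an algorithm make $N\le(n-2)/3$ measurements. Suppose that each query point, and the output $\hat x$, lies in the linear span of the preceding measurements. Then $\E|\hat x-x_*|^2\ge1/2$.
\end{proposition}

\textit{Proof.} By induction, $\hat x$ lies in the span of the vectors $\xi_l-x_*$, $l\le N$. Let $a\in\R^N$ consist of their first coordinates, and let $\Gamma$ be the $(n-1)\times N$ matrix of their other coordinates. The squared distance from $x_*$ to the span is
\[
\min_{c\in\R^N}\big\{(1-\langle a,c\rangle)^2+|\Gamma c|^2\big\}=\big(1+a^\top(\Gamma^\top\Gamma)^{-1}a\big)^{-1}.
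\]
Here $a$ and $\Gamma$ are independent, $\E|a|^2=2N$, and the inverse Wishart matrix $(\Gamma^\top\Gamma)^{-1}$ has mean $I/(n-N-2)$. Jensen's inequality completes the proof. \hfill$\Box$

\vspace{2mm}

In linear regression the noise grows with $|x-x_*|$, so A3 holds only locally. This is enough, as we show at the end of section 3.

\begin{corollary}
Let the data be independent copies of $(a,\langle a,x_*\rangle+\eta)$, where $\eta$ is independent of $a\in\R^n$ and has mean $0$ and variance $\nu^2>0$. Suppose that for some $c_0\ge1$ and all $w\in\R^n$
\[
c_0^{-1}|w|^2\le\E\langle a,w\rangle^2\le|w|^2,\qquad \E\langle a,w\rangle^6\le c_0^6|w|^6,\qquad \E|\eta|^3\le c_0^3\nu^3.
\]
Suppose also that $x_0-x_*$ has at most $s$ nonzero coordinates, $s\ge1$, and that $|x_0-x_*|\le c_0\nu$. Use the least squares gradients $a(\langle a,x-x_*\rangle-\eta)$ as measurements, with $M=1$ and the parameters (\ref{sched}). For each $\alpha\in(0,1)$ there are $K$ and $C$, depending only on $c_0$ and $\alpha$, such that for $N\ge C\ln(nN)$
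\[
\P\big(|x_T-x_*|^2\le Cs\nu^2\ln(nN)/N\big)\ge1-\alpha.
\]
\end{corollary}

\begin{remark}
Our constants are polynomial in $\kappa$ and $b$, but too large to guide practice. The theorem says nothing about $u$ and $d$ far from $1$, and we do not know whether the floor can be removed when the bound in (c) is not small. The methods of \cite{JKT,IBJP} need a weaker smoothness condition than A1, forget the initial error exponentially fast, and have better confidence bounds.
\end{remark}

\section{Proof of the theorem}

We first prove seven lemmas and then deduce the theorem from them.

Dividing $\vphi$ and the errors by $M$ does not change the trajectory, so we assume $M=1$. Then $h_t=Lg_t$. The letter $C$ denotes constants that depend only on $\kappa$ and $b$, and \emph{not on $K$}. We always assume that $K$ is large enough in terms of $\kappa$ and $b$; note that $h_t\le K^{-2}$ and $L\ge K^2$. The symbol $\E_t$ is the conditional expectation given all the measurements used to compute $x_0,\dots,x_t$.

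Put $F=f-f(x_*)$ and $w_t=x_t-x_*$. By A1 and A2, $\vphi(x_*)=0$ and
\begin{equation}\label{basic}
\frac{|x-x_*|^2}{2\kappa}\le F(x)\le\frac{|x-x_*|^2}{2},\qquad|\vphi(x)|^2\le2F(x).
\end{equation}
Put $z_t^i=-\ln r_t^i$ and $Z_t=-\ln\underline r_t=2L+20\sum_{l<t}h_l^2$. The rule (\ref{alg2}) says that $z_{t+1}^i$ is the point of $[0,Z_{t+1}]$ nearest to $z_t^i+\zeta_t^i$, where
\[
\zeta_t^i=10h_t^2-h_t\theta_t^i\theta_{t+1}^i.
\]
We shall use the notation
\[
p_t=\sqrt{B_t}\,\vphi(x_t),\qquad G_t=B_tF(x_t),\qquad\Lambda=4^kB\,\Risk/\eps,
\]
\[
A_t=\sum_i\sigma_i^2r_t^i,\qquad D_t=\sum_ir_t^i(p_t^i)^2,\qquad J_t=g_t(D_t+h_tA_t).
\]

Let us record some consequences of A5 and A6. The sum of $g_t$ over a stage $j<k$ lies in $[K,2K]$, and its sum over $t_k\le t<T$ lies in $[1/(K\eps),\,2/(K\eps)]$. In stage $j$ one has $h_t\ge2^{j-k}\eps$. Therefore
\begin{equation}\label{sums}
\sum_{t<T}g_th_t\le\frac4K,\qquad\sum_{t<T}g_t\le\frac{2^k}{\eps},\qquad Z_T\le3L.
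\end{equation}
By A6,
\begin{equation}\label{tiny}
e^{-L/K}\le\big(2^{-k}\eps/n\big)^K.
\end{equation}
By (\ref{risk}), $G_0\le\Lambda/2$ and $\sum_i\sigma_i^2\le n^2\Lambda$. With $\omega_t:=e^{L/2-Z_{t+1}}$, it follows that
\begin{equation}\label{small}
A_0\le e^{-L/K}\sum_i\sigma_i^2\le\eps\Lambda,\qquad\sum_{t\ge0}\omega_t\le e^{-3L/2}\,4^k\eps^{-2}\le e^{-L}.
\end{equation}
Finally, $r_t^i\le1$ and $v_i\le\sigma_i$ give
\begin{equation}\label{move}
B_t\,\E_t|x_{t+1}-x_t|^2\le g_t^2(D_t+A_t)\le J_t/L.
\end{equation}

Let $\Phi$ be the standard normal distribution function, and define
\[
\mu_t^i(x)=2\Phi\big(\sqrt{B_t}\,\vphi^i(x)/v_i(x)\big)-1,\qquad m_t^i=\mu_t^i(x_t),\qquad\delta_t^i=\mu_t^i(x_{t+1})-m_t^i.
\]

\begin{lemma}
The functions $\mu_t^i$ are continuous, and\\
(i) $|\E_t\theta_{t+1}^i-m_t^i|\le h_t$;\\
(ii) $\frac12\min\{\sigma_i,|p_t^i|\}\le\sigma_i|m_t^i|\le b|p_t^i|$;\\
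(iii) $\sum_i\sigma_i^2\,\E_t(\delta_t^i)^2\le CJ_t/L$.
\end{lemma}

\textit{Proof.} By the Berry--Esseen theorem, the distribution function of the standardized mean of $B_t$ errors in the $i$th coordinate differs from $\Phi$ by at most $b^3/\sqrt{B_t}$. By A5 this is at most $h_t/2$, which gives (i).

The function $2\Phi-1$ is odd, $1$-Lipschitz, concave on $[0,\infty)$, and exceeds $1/2$ at the point $1$. Since $\sigma_i/b\le v_i\le\sigma_i$, this gives (ii). It also gives
\[
\sigma_i|\mu_t^i(x')-\mu_t^i(x)|\le\sqrt{B_t}\,\Big(b\,|\vphi^i(x')-\vphi^i(x)|+b^2|\vphi^i(x)|\,\frac{|v_i(x')-v_i(x)|}{\sigma_i}\Big).
\]
By A1, A4 and $|\vphi(x)|\le|x-x_*|$, the vector formed by the right-hand sides has norm at most $2b^3\sqrt{B_t}\,|x'-x|$. This proves continuity, and (iii) follows from (\ref{move}). \hfill$\Box$

\vspace{2mm}

We follow the step sizes through three functions:
\[
\psi_1(z)=e^{-z},\qquad\psi_2(z)=\ln(1+e^{L/2-z}),\qquad\psi_3(z)=z+e^{-z}.
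\]
The first measures the step size itself. The second will count the coordinates that get switched on, and the third will bound their partial derivatives. Successive increments $\zeta_t^i$ are dependent, so we add a small correction. For $t$ in stage $j$ put $\rho_t=\exp(-4\sum_{j'<j}\eps_{j'})$ and
\[
V_{a,t}^i=\rho_t\big(\psi_a(z_t^i)-h_t\psi_a'(z_t^i)\,\theta_t^im_t^i\big),\qquad a=1,2,3.
\]

\begin{lemma}
For each coordinate (the index $i$ is omitted), $0.95\,\psi_a(z_t)\le V_{a,t}\le1.05\,\psi_a(z_t)$, and
\begin{align}
\E_tV_{a,t+1}-V_{a,t}&\le|\psi_a'(z_t)|\,(h_tm_t^2-h_t^2)+\E_t\delta_t^2+\omega_t,\qquad a=1,2,\label{dr12}\\
\E_tV_{3,t+1}-V_{3,t}&\le-\tfrac12(1-r_t)\,h_tm_t^2+18h_t^2+\E_t\delta_t^2+\omega_t.\label{dr3}
\end{align}
\end{lemma}

\textit{Proof.} Write $\psi=\psi_a$. Let $q=-\psi'$ if $a=1,2$, and $q\equiv1$ if $a=3$. In all three cases, for $z\ge0$ and $|z'-z|\le1/2$,
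\[
|\psi'(z)|\le q(z)\le\min\{1,\psi(z)\},\qquad|\psi''(z')|\le2q(z).
\]
So the correction is at most $h_t\psi(z_t)$ in absolute value. Since $e^{-4/K^2}\le\rho_t\le1$, the first claim follows.

Now omit the index $t$, and write $z^+=z_{t+1}$, $\theta^+=\theta_{t+1}$, $q=q(z)$. One has
\begin{equation}\label{stage}
V_{a,t+1}\le\rho\,\big(\psi(z^+)-h\psi'(z^+)\,\theta^+(m+\delta)\big).
\end{equation}
Inside a stage this is an equality. If a new stage begins at $t+1$, the left side is at most $\rho e^{-4h}(1+2h)\psi(z^+)$ and the right side is at least $\rho(1-h)\psi(z^+)$, so (\ref{stage}) holds again.

Next, $\psi(z^+)\le\psi(z+\zeta)+\omega$. Indeed, if $z+\zeta<0$, use that $\psi$ decreases on $(-\infty,0]$. If $z+\zeta>Z_{t+1}$, use that $\psi_3$ increases on $[0,\infty)$ and that $\psi_1(Z_{t+1}),\psi_2(Z_{t+1})\le\omega$. Since $\zeta^2\le2h^2$, Taylor's formula and Lemma 1\,(i) give
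\[
\E_t\psi(z^+)\le\psi(z)+\psi'(z)(10h^2-h\theta m)+3h^2q+\omega.
\]
Further, $|z^+-z|\le|\zeta|$, so $|\psi'(z^+)-\psi'(z)|\le3hq$. Using $|m+\delta|\le1$ and $hq|\delta|\le h^2q+\delta^2$, we get
\[
-h\psi'(z^+)\,\theta^+(m+\delta)\le-h\psi'(z)\,\theta^+m+4h^2q+\delta^2.
\]
By Lemma 1\,(i), the first term on the right has conditional mean at most $-h\psi'(z)m^2+h^2q$. Substituting into (\ref{stage}),
\[
\E_tV_{a,t+1}-V_{a,t}\le\rho\,\big(\psi'(z)(10h^2-hm^2)+8h^2q+\E_t\delta^2+\omega\big).
\]
Since $1/2\le\rho\le1$ and $\psi_3'(z)=1-r$, this implies (\ref{dr12}) and (\ref{dr3}). \hfill$\Box$

\vspace{2mm}

The next lemma says that any growth of the step sizes is paid for by a decrease of $f$. Define
\[
U_t=\sum_i\sigma_i^2\Big(V_{1,t}^i+\sum_{l\ge t}\omega_l\Big),\qquad H_t=G_t+\frac{U_t}{2b^2L}.
\]
By (\ref{small}) and Lemma 2,
\begin{equation}\label{H}
G_t\le H_t\le G_t+(A_t+A_0)/L,\qquad H_0\le\Lambda.
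\end{equation}

\begin{lemma}
$\displaystyle\E_t\frac{H_{t+1}}{B_{t+1}}\le\frac1{B_t}\Big(H_t-\frac{J_t}{4b^2}\Big)$. In particular, $H_t/B_t$ is a nonnegative supermartingale, and $\E F(x_t)\le\Lambda/B$.
\end{lemma}

\textit{Proof.} By A1 and (\ref{move}),
\[
B_t\,\E_tF(x_{t+1})\le G_t-g_tD_t+J_t/(2L).
\]
By (\ref{dr12}) and Lemma 1,
\[
\E_tU_{t+1}\le U_t+b^2h_tD_t-h_t^2A_t+CJ_t/L.
\]
Hence
\[
\E_t\Big[B_tF(x_{t+1})+\frac{U_{t+1}}{2b^2L}\Big]\le H_t-\frac{g_tD_t}2-\frac{g_th_tA_t}{2b^2}+\frac{CJ_t}L\le H_t-\frac{J_t}{4b^2}.
\]
Divide by $B_t$ and use $B_{t+1}\ge B_t$ and $U_{t+1}\ge0$. \hfill$\Box$

\vspace{2mm}

Let $S=\{i:|w_0^i|>\lambda_i\}$. By (\ref{risk}),
\begin{equation}\label{S}
\sum_{i\in S}\sigma_i^2\le\Lambda,\qquad\sum_{i\notin S}(w_0^i)^2\le\Risk.
\end{equation}
Define stopping times by $\tau_i=0$ for $i\in S$, and $\tau_i=\inf\{t:z_t^i\le L/K\}$ for $i\notin S$. The set $W_t=\{i:\tau_i\le t\}$ consists of the relevant coordinates and of those that have been switched on by time $t$. Put
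\[
X=\sum_{t\ge0}\E J_t,\qquad Y=\sum_{t<T}g_t\,\E G_t,\qquad Q=\E\sum_{i\in W_T}\sigma_i^2.
\]
These numbers are finite by Lemma 3. We shall bound each of them in terms of the others.

\begin{lemma}
$X\le C\Lambda+C(Y+Q)/K$.
\end{lemma}

\textit{Proof.} By Lemma 3, the sum of $\E J_t$ over stage $j$ is at most $4b^2\,\E H_{t_j}$. By the same lemma, $\E H_{t_j}\le4\,\E H_t$ for every $t$ in stage $j-1$. By (\ref{small}), $A_t\le\sum_{i\in W_t}\sigma_i^2+\eps\Lambda$, so (\ref{H}) gives $\E H_t\le\E G_t+(Q+\Lambda)/L$ for $t\le T$.

Average over stage $j-1$ with the weights $g_t$, whose sum is at least $K$, and then sum over $j$:
\[
\sum_{j=0}^k\E H_{t_j}\le\Lambda+\frac{4Y}K+\frac{4k(Q+\Lambda)}L.
\]
It remains to note that $k/L\le1/K$. \hfill$\Box$

\begin{lemma}
$Q\le C(\Lambda+X+Y)$.
\end{lemma}

\textit{Proof.} Let $i\notin S$. Then $V_{2,0}^i\le2e^{-L/2}$, and $V_{2,\tau_i}^i\ge0.95(L/2-L/K)\ge L/4$ whenever $\tau_i<\infty$. Summing (\ref{dr12}) over $t<\min\{\tau_i,T\}$ gives
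\[
\frac L4\,\P(\tau_i\le T)\le2e^{-L/2}+\sum_{t<T}\E\big[h_t(m_t^i)^2+(\delta_t^i)^2+\omega_t\big].
\]
Multiply by $\sigma_i^2$ and sum over $i\notin S$. By Lemma 1\,(ii) and (\ref{basic}), $\sum_i\sigma_i^2(m_t^i)^2\le2b^2G_t$. Using also Lemma 1\,(iii), (\ref{small}) and (\ref{S}), we get
\[
\frac L4(Q-\Lambda)\le\Lambda+2b^2LY+CX/L,
\]
which proves the lemma. \hfill$\Box$

\vspace{2mm}

Signs do not distinguish a partial derivative of a few noise units from a huge one. Large derivatives therefore need a separate argument. This is the only place where the floor is needed.

\begin{lemma}
$\displaystyle\sum_{t<T}g_t\,\E\sum_i\big((p_t^i)^2-1080\,\sigma_i^2\big)_+\le CX$.
\end{lemma}

\textit{Proof.} For a set $I$ of instants write $g(I)=\sum_{l\in I}g_l$. For $t<T$ let $I(t)=\{t,\dots,t'-1\}$ be the shortest interval starting at $t$ with $g(I(t))\ge8$. Then $g(I(t))\le9$.

Fix $i$ and put $c=\vphi^i(x_t)$. We claim that on every trajectory
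\begin{equation}\label{path}
c^2\le60\sum_{l\in I(t)}g_l\big[(y_{l+1}^i-c)^2+r_l^i(y_{l+1}^i)^2\big].
\end{equation}
We may assume $c\ne0$. Let $I_0$ be the set of $l\in I(t)$ with $|y_{l+1}^i-c|\ge|c|/2$. Divide $I(t)$ into three parts:
\begin{itemize}
\item $I_1$ consists of $t$ and of those $l$ for which $l\in I_0$ or $l-1\in I_0$;
\item $I_2$ consists of the remaining $l$ with $z_l^i\le1$;
\item $I_3$ consists of the remaining $l$ with $z_l^i>1$.
\end{itemize}
Since $g_{l+1}\le2g_l$, one has $g(I_1)\le g_t+3g(I_0)$. For $l\in I_2\cup I_3$, both $y_l^i$ and $y_{l+1}^i$ have the sign of $c$. So the increment $z_{l+1}^i-z_l^i$ is at most $2Lg_l$ on $I_1$, at most $0$ on $I_2$, and at most $-Lg_l/2$ on $I_3$.

As $z_t^i\le3L$ by (\ref{sums}) and $z_{t'}^i\ge0$, we get $g(I_3)\le6+4g(I_1)$. Therefore $8\le6+5g_t+15g(I_0)+g(I_2)$, and so
\[
1\le15\,g(I_0)+g(I_2).
\]
On $I_0$ one has $c^2\le4(y_{l+1}^i-c)^2$, and on $I_2$ one has $c^2\le4e\,r_l^i(y_{l+1}^i)^2$. This proves (\ref{path}).

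Multiply (\ref{path}) by $B_t$ and apply $\E_t$. The conditional variance of $y_{l+1}^i$ is at most $\sigma_i^2/B_t$, so the variances contribute at most $60\cdot9\cdot2\,\sigma_i^2=1080\,\sigma_i^2$. Move this term to the left, take the positive part and sum over $i$. By A1,
\begin{equation}\label{sat}
\sum_i\big((p_t^i)^2-1080\,\sigma_i^2\big)_+\le60\sum_{l\in I(t)}g_l\,\E_t\big[B_t|x_l-x_t|^2+D_l\big].
\end{equation}
Split $x_l-x_t$ into its drift and martingale parts. Apply the Cauchy--Schwarz inequality to the first, and orthogonality of increments to the second. For $l\in I(t)$ this gives
\[
B_t\,\E_t|x_l-x_t|^2\le\sum_{l'\in I(t)}\E_t\big[18\,g_{l'}D_{l'}+2g_{l'}^2A_{l'}\big]\le18\sum_{l'\in I(t)}\E_tJ_{l'}.
\]
Thus the right side of (\ref{sat}) is at most $C\sum_{l\in I(t)}\E_tJ_l$.

Finally, fix $l$. All the instants $t$ with $l\in I(t)$ belong to $I(t_*)$, where $t_*$ is the least of them, so their weights $g_t$ add up to at most $9$. Multiplying (\ref{sat}) by $g_t$, taking expectations and summing over $t<T$ proves the lemma. \hfill$\Box$

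\begin{lemma}
$Y\le C(\Lambda+X+Q/K)$.
\end{lemma}

\textit{Proof.} One has $V_{3,\tau_i}^i\le2L$ for $i\in S$, and $V_{3,\tau_i}^i\le2L/K$ for $i\notin S$ with $\tau_i<\infty$. Sum (\ref{dr3}) over $\tau_i\le t<T$, multiply by $\sigma_i^2$ and sum over $i$. Since $V_{3,T}^i\ge0$ and $\sum_i\sigma_i^2r_t^i(m_t^i)^2\le b^2D_t$, we obtain
\[
\frac12\sum_{t<T}h_t\,\E\sum_{i\in W_t}\sigma_i^2(m_t^i)^2\le2L\Lambda+\frac{2LQ}K+b^2LX+18\,Q\sum_{t<T}h_t^2+\frac{CX}L+\Lambda.
\]
By (\ref{sums}), the right side is at most $CL(\Lambda+X+Q/K)$. By Lemma 1\,(ii),
\[
(p_t^i)^2\le\big((p_t^i)^2-1080\,\sigma_i^2\big)_++4320\,\sigma_i^2(m_t^i)^2.
\]
Together with Lemma 6 this yields
\begin{equation}\label{onW}
\sum_{t<T}g_t\,\E\sum_{i\in W_t}(p_t^i)^2\le C(\Lambda+X+Q/K).
\end{equation}

Let $\hat\vphi_t$ be the restriction of $\vphi(x_t)$ to the coordinates in $W_t$, and let $\check w_t$ be the restriction of $w_t$ to the other coordinates. By A2 and A1,
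\[
|w_t|^2/\kappa\le\langle\vphi(x_t),w_t\rangle\le|\hat\vphi_t|\,|w_t|+|w_t|\,|\check w_t|.
\]
Hence, by (\ref{basic}),
\begin{equation}\label{split}
G_t\le\kappa^2\Big(\sum_{i\in W_t}(p_t^i)^2+B_t|\check w_t|^2\Big).
\end{equation}

The coordinates outside $W_t$ have hardly moved. For them $r_l^i<e^{-L/K}$ at all $l\le t$, so by (\ref{S})
\[
|\check w_t|\le\sqrt\Risk+e^{-L/K}\sum_{l<t}g_l|y_{l+1}|.
\]
By (\ref{basic}) and Lemma 3, $\E|y_{l+1}|^2\le3n^2\Lambda/B=3n^24^k\Risk/\eps$. For $t<T$, (\ref{sums}) and (\ref{tiny}) now give
\[
\E|\check w_t|^2\le2\Risk+6e^{-2L/K}n^2\,16^k\eps^{-3}\,\Risk\le3\Risk.
\]
In stage $j$ one has $B_t\Risk=4^{j-k}\eps\Lambda\le h_t\Lambda$. Therefore
\[
\sum_{t<T}g_tB_t\,\E|\check w_t|^2\le3\Lambda\sum_{t<T}g_th_t\le\Lambda.
\]
The lemma follows from this bound, (\ref{onW}) and (\ref{split}). \hfill$\Box$

\vspace{2mm}

We can now prove the theorem. Substitute Lemma 4 into Lemma 7, and then both into Lemma 5. This gives $X+Y+Q\le C\Lambda+C(Y+Q)/K$. The constant does not depend on $K$, so for $K$ large enough
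\begin{equation}\label{main}
X+Y+Q\le C\Lambda.
\end{equation}

\textit{Statement (a).} Since $X<\infty$ and the parameters are constant in the last stage, $\sum_t\E(A_t+D_t)<\infty$. Moreover,
\[
\E_t|x_{t+1}-x_t|\le\sum_ir_t^i(|p_t^i|+\sigma_i)\le\frac{D_t+2A_t}{\min_i\sigma_i}.
\]
Hence a.s.\ $x_t$ converges to a point $x_\infty$, and $z_t^i\to\infty$ for each $i$.

Fix $i$ and let $m=\lim_tm_t^i$. By Lemma 1\,(i) and the strong law for bounded martingale differences, the limit points of the Ces\`aro means of $\theta_t^i$ lie within $\eps$ of $m$. For the same reason, the lower limit of the Ces\`aro means of $\theta_t^i\theta_{t+1}^i$ is at least $m^2-2\eps$.

For large $t$ the ceiling is not reached, so $z_{t+1}^i\le z_t^i+\zeta_t^i$. If $m^2>12\eps$, this would force $z_t^i\to-\infty$. Thus $m^2\le12\eps$. Passing to the limit in Lemma 1\,(ii) gives $\lim_t|p_t^i|\le7\sqrt\eps\,\sigma_i$, that is, $|\vphi^i(x_\infty)|\le7\lambda_i$.

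\vspace{1mm}

\textit{Statement (b).} Put $\beta=\eps^2/(4b^2)$ and $\ell=T-t_k$. For $t\ge t_k$, (\ref{H}) gives $J_t\ge\eps^2A_t/L\ge\eps^2(H_t-G_t-A_0)$. By Lemma 3, $\E H_t$ is nonincreasing for $t\ge t_k$, $\ \E H_{t_k}\le4^k\Lambda$, and
\[
\E H_{t+1}\le(1-\beta)\,\E H_t+\beta(\E G_t+A_0).
\]
Iterating,
\[
\E H_t\le e^{-\beta(t-t_k)}4^k\Lambda+\sum_{l=t_k}^{t-1}\beta(1-\beta)^{t-1-l}\,\E G_l+A_0.
\]
Average this over the integers $t\in[t_k+\ell/2,\,T]$, of which there are at least $\ell/2$. Since $\ell\ge L/(K\eps^2)$,
\[
\E H_T\le e^{-\beta\ell/2}4^k\Lambda+\frac2\ell\sum_{l=t_k}^{T-1}\E G_l+A_0\le e^{-L/(8b^2K)}4^k\Lambda+2K\eps Y+\eps\Lambda.
\]
By (\ref{tiny}) and (\ref{main}), $\E H_T\le CK\eps\Lambda$. So for all finite $t\ge T$,
\[
\E|w_t|^2\le2\kappa\,\E H_T/(4^kB)\le CK\Risk.
\]
The case $t=\infty$ follows by Fatou's lemma.

\vspace{1mm}

\textit{Statement (c).} Let $\mathcal M_t^i=\sum_{l<t}(V_{3,l+1}^i-\E_lV_{3,l+1}^i)$. By (\ref{dr3}),
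\[
V_{3,t}^i\le1.1L+\mathcal M_t^i+18\sum_{l<t}h_l^2+\sum_{l\ge0}\E_l(\delta_l^i)^2+1.
\]
If $z_t^i=Z_t$, then $V_{3,t}^i\ge0.95\,Z_t=1.9L+19\sum_{l<t}h_l^2$. In that case
\[
\text{either}\quad\sum_{l\ge0}\E_l(\delta_l^i)^2>\frac L4,\qquad\text{or}\quad\mathcal M_t^i\ge\frac L2+\sum_{l<t}h_l^2.
\]
By Lemma 1\,(iii), (\ref{main}) and Markov's inequality, the first event occurs for some $i$ with probability at most
\[
\frac{C\Lambda}{L^2\min_i\sigma_i^2}=\frac{C\Risk}{L^2\min_i\lambda_i^2}.
\]
For the second event, note that $|V_{3,l+1}^i-\rho_{l+1}\psi_3(z_l^i)|\le4h_l$. By Hoeffding's lemma, $\exp\big(\frac18(\mathcal M_t^i-\sum_{l<t}h_l^2)\big)$ is a supermartingale. So the second event occurs for some $i$ and $t$ with probability at most $ne^{-L/16}\le1/(nL^2)$. Since $\Risk\ge\min_i\lambda_i^2/n$, statement (c) follows, and the theorem is proved. \hfill$\Box$

\vspace{2mm}

\textit{Proof of Corollary 3.} Let $\Sigma=\E aa^\top$. Then $\vphi(x)=\Sigma(x-x_*)$ satisfies A1 and A2 with $M=1$ and $\kappa=c_0$. The error at the point $x_*+w$ is
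\[
\xi(w)=(aa^\top-\Sigma)w-a\eta.
\]
In each coordinate the two terms are uncorrelated, and their $L^3$ norms are at most $2c_0^2|w|$ and $c_0^2\nu$. So the standard deviation of $\xi^i(w)$ is at least $\nu/\sqrt{c_0}$ and is $2c_0^2$-Lipschitz in $w$.

Put $R=2\nu\sqrt{c_0^3/\alpha}$ and $\Pi w=Rw/\max\{R,|w|\}$. The triangle inequality gives $|\Pi w-\Pi w'|\cdot|w|\le2R|w-w'|$. Therefore the modified errors $\xi(\Pi w)$ satisfy A3 and A4 with
\[
\sigma_i=\sigma:=c_0^2(2R+\nu),\qquad b=\sigma\sqrt{c_0}/\nu,
\]
and $b$ depends only on $c_0$ and $\alpha$. By Corollary 2 and Markov's inequality, the process driven by the modified errors satisfies the required bound with probability at least $1-\alpha/2$.

This process coincides with the original one as long as $|w_t|\le R$. By (\ref{H}) and (\ref{tiny}),
\[
H_0/B\le|w_0|^2/2+2n\sigma^2e^{-L}\le c_0^2\nu^2.
\]
The supermartingale $H_t/B_t$ of Lemma 3 dominates $|w_t|^2/(2c_0)$. By the maximal inequality, $\P(\sup_t|w_t|>R)\le2c_0^3\nu^2/R^2=\alpha/2$. \hfill$\Box$

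\begin{thebibliography}{99}

\bibitem{ANW} A. Agarwal, S. Negahban, M. J. Wainwright, Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \textit{NIPS}, 2012.

\bibitem{Cr} P. Cruz, Almost sure convergence and asymptotical normality of a generalization of Kesten's stochastic approximation algorithm for multidimensional case. arXiv:1105.5231.

\bibitem{DeJ} B. Delyon, A. Juditsky, Accelerated stochastic approximation. \textit{SIAM J. Optim.} 3 (1993), 868--881.

\bibitem{DJ} D. L. Donoho, I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage. \textit{Biometrika} 81 (1994), 425--455.

\bibitem{GYWB} A. Ghosh, B. Yu, M. Warmuth, P. Bartlett, Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.

\bibitem{IBJP} S. Ilandarideva, Y. Bekri, A. Juditsky, V. Perchet, Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882.

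\bibitem{JKT} A. Juditsky, A. Kulunchakov, H. Tsyntseus, Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.

\bibitem{Ke} H. Kesten, Accelerated stochastic approximation. \textit{Ann. Math. Statist.} 29 (1958), 41--59.

\bibitem{KW} J. Kivinen, M. K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors. \textit{Inform. and Comput.} 132 (1997), 1--63.

\bibitem{KY} H. J. Kushner, G. G. Yin, \textit{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{PC} A. Plakhov, P. Cruz, A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434.

\bibitem{RWY} G. Raskutti, M. J. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \textit{IEEE Trans. Inform. Theory} 57 (2011), 6976--6994.

\bibitem{RB} M. Riedmiller, H. Braun, A direct adaptive method for faster backpropagation learning: the RPROP algorithm. \textit{IEEE Int. Conf. on Neural Networks}, 1993, 586--591.

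\bibitem{RM} H. Robbins, S. Monro, A stochastic approximation method. \textit{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints. \textit{SIAM J. Optim.} 20 (2010), 2807--2832.

\bibitem{SA} F. M. Silva, L. B. Almeida, Acceleration techniques for the backpropagation algorithm. \textit{Lecture Notes in Comput. Sci.} 412 (1990), 110--119.

\bibitem{Su} R. S. Sutton, Adapting bias by gradient descent: an incremental version of delta-bar-delta. \textit{AAAI}, 1992, 171--176.

\bibitem{To} T. Tollenaere, SuperSAB: fast adaptive back propagation with good scaling properties. \textit{Neural Networks} 3 (1990), 561--573.

\bibitem{VKR} T. Va\v{s}kevi\v{c}ius, V. Kanade, P. Rebeschini, Implicit regularization for optimal sparse recovery. \textit{NeurIPS}, 2019.

\bibitem{WV} M. K. Warmuth, S. V. N. Vishwanathan, Leaving the span. \textit{COLT}, 2005.

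\bibitem{ZYH} P. Zhao, Y. Yang, Q.-C. He, High-dimensional linear regression via implicit regularization. \textit{Biometrika} 109 (2022), 1033--1046.

\bibitem{ZZZW} K. Zhou, X. Zhang, W. Zhang, D. Wang, Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.

\end{thebibliography}

\end{document}
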